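# Optimal radial transformations of the Langevin algorithm for a class of heavy-tailed targets

Claude

*Autonomous unpublished manuscript*

**Abstract** A radial change of variables can raise the polynomial order of convergence of the Metropolis adjusted Langevin algorithm. We determine how far, for a class of heavy-tailed targets in dimension $d\ge2$ whose score is large only near finitely many hyperplanes. Let $\nu$ be the tail index, and let the spherical gradient of the log-density grow like $|z|^\lambda$. Under a non-degeneracy condition, no radial $C^2$ transformation and no step size gives an order above $\nu/(2\lambda)$. Under a weighted Poincaré inequality, power maps approach this value. Every power above $1/\lambda$ destroys polynomial ergodicity. It follows that no radial transformation improves the order $(\eta-d)/(2-r)$ of Kamatani (2009) under the hypotheses of that paper. Nor does any improve the order of the plain Langevin algorithm for Student regression with flat prior, known scale and design in general position. For independent Student coordinates with $m\ge\sqrt2$ degrees of freedom, we also find the best order when the mean of the Gaussian proposal is arbitrary.

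**Keywords** Metropolis adjusted Langevin algorithm · Polynomial ergodicity · Variable transformation · Heavy tails · Lower bound

## 1 Introduction

Metropolis–Hastings algorithms with Gaussian proposals converge slowly when the target density $p$ on $\mathbf R^d$ has heavy tails. One remedy is to pull in the tails by a *radial transformation*

$$F(x)=f(|x|)\frac{x}{|x|},\qquad F(0)=0,$$

where $f$ is a $C^2$ bijection of $[0,\infty)$ with $f'>0$ and $f''(0)=0$. The chain is run on $p^*(x)=p(F(x))\det DF(x)$, and its output is mapped back by $F$. We consider the proposals

$$\mathrm N(T(x),hI),\qquad h>0. \tag{1}$$

The choice $T(x)=x+\frac h2\nabla\log p^*(x)$ gives the *transformed Langevin algorithm* of Kamatani (2009). His Theorem 6 assumes that, for some $\eta>d$ and $0\le r<2$, as $|z|\to\infty$,

$$\limsup\, z\cdot\nabla\log p(z)\le-\eta,\qquad |z|^{r/2}|\nabla\log p(z)|\to0,\qquad |z|^{r}\|\nabla^2\log p(z)\|\to0. \tag{2}$$

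It gives convergence in total variation at every polynomial order below $(\eta-d)/(2-r)$ when $f(\rho)=\rho^{2/(2-r)}$ for large $\rho$. We ask whether another $f$ can do better.

Later work suggests that stronger transformations should help. Johnson and Geyer (2012) made the random-walk algorithm geometrically ergodic by an exponential-type $f$, under the first condition of (2) and $|\nabla\log p|=O(1/|z|)$. He et al. (2024) studied a transformed unadjusted Langevin algorithm. Yang et al. (2024), Grazzi et al. (2026) and Brešar and Mijatović (2026) obtained uniform ergodicity by maps onto bounded spaces. These uniform ergodicity results concern samplers without gradients. They require at least $p(z)=O(|z|^{-d-\epsilon})$, which fails for a product of Cauchy densities.

Lower bounds are known for given chains. Jarner and Tweedie (2003) and Jarner and Roberts (2007) treated chains of random-walk type. Andrieu et al. (2022) used conductance, and Brešar et al. (2025) used drift conditions. Brown and Jones (2022) used rejection probabilities, and their bound for (1) does not depend on $T$. Narrowing ridges are also a known obstacle to geometric ergodicity (see Livingstone 2021). We know of no earlier determination of the best order over all radial transformations for targets on which this order is finite. The difficulty is that the Langevin drift contains $f''/f'$. It can therefore be arbitrarily large and oscillate arbitrarily fast, and the chain need not be of random-walk type.

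Our answer involves the radial and spherical parts of the score,

$$s(z)=z\cdot\nabla\log p(z),\qquad J(z)=|z|\nabla\log p(z)-s(z)\frac z{|z|}.$$

Let $\nu$ be the tail index of $p$, and let $\max_{|z|=R}|J(z)|=R^{\lambda+o(1)}$ with $\lambda>0$. Under conditions (A1)–(A4) of Sect. 3, we show that the supremum of the order of the transformed Langevin algorithm over all $f$ and $h$ is

$$\frac{\nu}{2\lambda}.$$

The power $\rho^k$ has order $k\nu/2$ for $k<1/\lambda$, and order zero for $k>1/\lambda$. The conditions hold for both non-elliptical targets in the numbered examples of Kamatani (2009). They also hold for a density that satisfies (2) and has $\nu/(2\lambda)=(\eta-d)/(2-r)$.

The proof rests on two properties of accepted moves, neither of which depends on $f$. First, $|x|+|T(x)|$ moves diffusively, however large the drift is. Second, under (A1), the angle between the two ends of a move avoids a certain interval, up to a negligible probability. If the transformation is too strong, a set of polynomial mass proposes only angles in that interval, and the chain is frozen there.

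Section 2 contains the results valid for every proposal of the form (1). In Sect. 3 we prove the main theorems, including one for arbitrary $T$ and product targets. In Sect. 4 we calculate the best order in three examples.

## 2 Gaussian proposals and their polynomial order

Throughout, $d\ge2$ and $\langle z\rangle=(1+|z|^2)^{1/2}$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

In this section $p^*$ is any strictly positive probability density, $\Pi(dx)=p^*(x)dx$, and $T$ is any measurable map. Let $q(x,y)$ be the density of (1), and let $P$ be the Metropolis–Hastings kernel. The *order* $\kappa(P)$ is the supremum of those $\kappa\ge0$ for which

$$\|P^n(x,\cdot)-\Pi\|=O(n^{-\kappa})$$

holds in total variation for all $x$ in some set of positive Lebesgue measure. Thus a rate $n^{-\kappa}$ with $\kappa>\kappa(P)$ fails from almost every starting point. Mapping the chain by $F$ does not change its order.

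Accepted moves in stationarity are described by the symmetric measure

$$\Gamma(dx,dy)=\min\{p^*(x)q(x,y),\,p^*(y)q(y,x)\}\,dx\,dy.$$

Its marginals are at most $\Pi$, and

$$\Gamma(dx,dy)\le(2\pi h)^{-d/2}\,dx\,\Pi(dy). \tag{3}$$

The Dirichlet form is $\mathcal E(\phi)=\Pi(\phi\,(I-P)\phi)=\frac12\int(\phi(x)-\phi(y))^2d\Gamma$.

Call a pair $(x,y)$ *$L$-admissible* if $|y-T(x)|\le L$ and $|x-T(y)|\le L$. The Gaussian tail bound gives

$$\Gamma(\text{pairs that are not $L$-admissible})\le Ce^{-L^2/(4h)}. \tag{4}$$

For $L=\log u$, this is smaller than every negative power of $u$ as $u\to\infty$. Put

$$g(x)=|x|+|T(x)|,\qquad G(u)=\Pi(g>u),\qquad \gamma=\liminf_{u\to\infty}\frac{-\log G(u)}{\log u}.$$

The first lemma is a form of the known relation between convergence rates and weak conductance (cf. Andrieu et al. 2022).

**Lemma 1** *Let $0<\kappa<\kappa(P)$. There are $u_0$ and $C$ such that*

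$$\Pi(\phi^2)^{1+1/\kappa}\le C\mathcal E(\phi)$$

*for every measurable $\phi:\mathbf R^d\to[0,1]$ that vanishes on $\{g\le u_0\}$. In particular, $\Pi(A)^{1+1/\kappa}\le C\,\Gamma(A\times\mathbf R^d)$ for measurable $A\subset\{|x|>u_0\}$.*

*Proof* There are a set $B$ with $\Pi(B)>0$ and constants $u_0,C$ such that $g\le u_0$ and $\|P^n(x,\cdot)-\Pi\|\le Cn^{-\kappa}$ on $B$, for all $n\ge1$. Let $(X_n)$ be the stationary chain. Since $\phi=0$ on $B$,

$$\int_BP^n(\phi^2)\,d\Pi\le\mathbf E(\phi(X_n)-\phi(X_0))^2=2\Pi(\phi\,(I-P^n)\phi)\le2n\mathcal E(\phi).$$

The last step uses reversibility and the inequality $1-t^n\le n(1-t)$ on $[-1,1]$. Hence $\Pi(\phi^2)\le C(n\mathcal E(\phi)+n^{-\kappa})$. Take $n=\lceil\mathcal E(\phi)^{-1/(1+\kappa)}\rceil$, or let $n\to\infty$ if $\mathcal E(\phi)=0$. □

For chains of random-walk type, Jarner and Tweedie (2003) showed that polynomial ergodicity forces moments of $\Pi$. The next theorem needs no bound on the increments, and it controls the drift as well.

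**Theorem 1** *For every $p^*$, $T$ and $h$, we have $\gamma\ge2\kappa(P)$.*

*Proof* Let $0<\kappa<\kappa(P)$, let $u$ be large, and put $L=\log u$. An $L$-admissible pair satisfies

$$|g(x)-g(y)|\le|x-T(y)|+|T(x)-y|\le2L.$$

Let $D_u$ be the set of $L$-admissible pairs with $g(x)>u$ and $g(y)>u$, and let $\phi=\min\{1,(g/u-2)_+\}$. On admissible pairs, $|\phi(x)-\phi(y)|$ is at most $2L/u$, and it vanishes outside $D_u$. Lemma 1 and (4) give

$$G(3u)^{1+1/\kappa}\le C\frac{(\log u)^2}{u^2}\,\Gamma(D_u)+Ce^{-(\log u)^2/(4h)}. \tag{5}$$

Suppose $\gamma<\infty$. Then $\Gamma(D_u)\le G(u)\le u^{-\gamma+o(1)}$, so (5) implies $\gamma(1+1/\kappa)\ge\gamma+2$. This means $\gamma\ge2\kappa$. □

To show that our bounds are attained, we use the weak Poincaré method of Röckner and Wang (2001), in the discrete-time form of Andrieu et al. (2022).

**Lemma 2** *Let $\kappa>0$. Suppose that, for all $u\ge1$ and all measurable $\phi$ with $|\phi|\le1$,*

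$$\operatorname{Var}_\Pi(\phi)\le Cu^2\{\Pi(\phi^2)-\Pi((P\phi)^2)\}+Cu^{-2\kappa}. \tag{6}$$

*Then $\|P^n(x,\cdot)-\Pi\|=O(n^{-\kappa})$ for every $x$.*

*Proof* We may assume $C\ge1$. Let $w_n=\operatorname{Var}_\Pi(P^n\phi)\le1$. If $w_n>0$, apply (6) to $P^n\phi$ with $u^{2\kappa}=2C/w_n$. This gives $w_{n+1}\le w_n-cw_n^{1+1/\kappa}$, and so $w_n\le Cn^{-\kappa}$ uniformly in $\phi$.

Suppose the initial law has a bounded density $\psi$ with respect to $\Pi$. By reversibility, with $j=\lfloor n/2\rfloor$,

$$|\Pi(\psi P^n\phi)-\Pi(\phi)|=|\operatorname{Cov}_\Pi(P^j\psi,P^{n-j}\phi)|\le C\|\psi\|_\infty n^{-\kappa}.$$

From a point $x$, the first acceptance occurs at a geometric time. The accepted point is independent of that time, and its law has a bounded density with respect to $\Pi$ because $q$ is bounded. Conditioning on that time completes the proof. □

## 3 Transformed algorithms and main theorems

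### 3.1 Transformed Langevin algorithm

We use the following conditions on $p$.

**(A1)** The density $p$ is positive and $C^2$, and $\nabla^2\log p$ is bounded. There are finitely many nonzero vectors $v_i$ such that

$$\nabla\log p(z)=\sum_ic_i(z)v_i,\qquad|c_i(z)|\le\frac C{1+|v_i\cdot z|}.$$

**(A2)** There are $\nu,\lambda>0$ such that, as $R\to\infty$,

$$\int_{|z|>R}p(z)\,dz=R^{-\nu+o(1)},\qquad\max_{|z|=R}|J(z)|=R^{\lambda+o(1)}.$$

**(A3)** Let $\mathcal H$ denote surface measure. For each $\epsilon>0$ and all large $R$,

$$\inf_{s_0\in\mathbf R}\int_{|z|=R}p(z)\,1_{\{|s(z)-s_0|\ge R^{-\epsilon}\}}\,\mathcal H(dz)\ge R^{-\nu-1-\epsilon}.$$

Condition (A1) allows the score to be much larger than $1/|z|$ only near the hyperplanes $v_i^\perp$. It implies that $s$ and $\nabla\log p$ are bounded. Hence

$$|J(z)|\le C|z|,\qquad\lambda\le1,\qquad p(z)\ge c\langle z\rangle^{-C}. \tag{7}$$

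Condition (A3) says that the radial rate of decay varies at least slightly over the directions that carry the tail mass. We need it only when $f$ is not eventually convex.

In Sects. 3.1 and 3.2, $P$ is the transformed Langevin kernel. For $x\ne0$, write $x=\rho\theta$ with $|\theta|=1$, and put $R=f(\rho)$ and $z=R\theta$. Then $DF=f'\theta\theta^T+(R/\rho)(I-\theta\theta^T)$, so

$$T(x)=t(x)\theta+\frac h{2\rho}J(z),\qquad t(x)=a(\rho)+b(\rho)s(z), \tag{8}$$

where

$$a(\rho)=\rho+\frac h2\Big(\frac{f''}{f'}+(d-1)\frac{f'}f-\frac{d-1}\rho\Big),\qquad b(\rho)=\frac h2\frac{f'}f>0.$$

The map $T$ is continuous. The vector $J(z)$ is orthogonal to $\theta$ and equals the spherical gradient of $\theta\mapsto\log p(R\theta)$.

We first show that admissible pairs avoid a range of angles.

**Lemma 3** *Assume (A1). There are $c_0,C_0>0$, depending only on $p$ and $h$, with the following property. Let $L\ge1$, let $(x,y)$ be an $L$-admissible pair of nonzero points, and let $\alpha$ be the angle between them. Then*

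$$\sin\alpha\le C_0L\Big(\frac1{|x|}+\frac1{|y|}\Big)\qquad\text{or}\qquad\sin\alpha\ge c_0.$$

*Proof* Put $\hat x=x/|x|$, $\hat y=y/|y|$ and $\varepsilon=L(1/|x|+1/|y|)$. By enlarging $C_0$, we may assume that $\varepsilon$ is below any fixed positive constant.

Let $V$ be the intersection of the hyperplanes $v_i^\perp$ with $|v_i\cdot x|\le1$, where an empty intersection is $\mathbf R^d$. Define $W$ from $y$ in the same way, and write $\mathsf P_V,\mathsf P_W$ for the orthogonal projections. Only finitely many subspaces occur. Hence $\operatorname{dist}(x,V)\le C$, and $\mathsf P_V\hat x=\hat x+O(\varepsilon)$.

By (8), $T(x)$ is the sum of a multiple of $\hat x$ and $\frac h2\sum_i(R/\rho)c_i(z)v_i$. If $|v_i\cdot x|\le1$, then $\mathsf P_Vv_i=0$. Otherwise

$$\frac R\rho|c_i(z)|\le\frac{CR}{\rho\,|v_i\cdot z|}=\frac C{|v_i\cdot x|}\le C.$$

Since $|y-T(x)|\le L$, it follows that $\mathsf P_V\hat y=\tau\,\mathsf P_V\hat x+O(\varepsilon)$ for some real $\tau$. As $|\mathsf P_V\hat x|\ge1/2$, we have $\tau=O(1)$, and so $\mathsf P_V\hat y=\tau\hat x+O(\varepsilon)$. The inner product with $\hat x$ gives $\tau=\cos\alpha+O(\varepsilon)$. Arguing in the same way from $y$, we obtain

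$$\mathsf P_V\hat y=(\cos\alpha)\hat x+O(\varepsilon),\qquad\mathsf P_W\hat x=(\cos\alpha)\hat y+O(\varepsilon). \tag{9}$$

Let $w$ be the component of $\hat x$ orthogonal to $V\cap W$. The projection onto $(V\cap W)^\perp$ commutes with $\mathsf P_V$ and $\mathsf P_W$. Therefore (9) gives

$$\mathsf P_V\mathsf P_Ww=(\cos^2\alpha)w+O(\varepsilon).$$

The operator $\mathsf P_V\mathsf P_W$ preserves the length only of vectors in $V\cap W$. Its norm on $(V\cap W)^\perp$ is thus at most $1-2c_0^2$, with one constant $c_0>0$ for all the finitely many pairs $V,W$.

If $\sin\alpha<c_0$, we conclude that $c_0^2|w|\le C\varepsilon$. Then $\mathsf P_W\hat x=\hat x+O(\varepsilon)$, and (9) yields $\sin\alpha=|\hat x-(\cos\alpha)\hat y|=O(\varepsilon)$. □

For $0<\delta<\lambda$, call a radius $R$ *$\delta$-compressed* if

$$\rho+|a(\rho)|+b(\rho)\le R^{\lambda-\delta},\qquad\rho=f^{-1}(R).$$

**Lemma 4** *Assume (A1) and (A2). Suppose that $f(u)\le u^M$ for all large $u$, where $M\ge1$. Let $0<\epsilon<\min\{\delta/4,1/(2M^2)\}$. If $R$ is $\delta$-compressed and large enough, then the sphere $\{|x|=f^{-1}(R)\}$ contains a cap of angular radius $R^{-4}$, no point of which belongs to an $R^\epsilon$-admissible pair.*

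*Proof* Put $L=R^\epsilon$. Since $\rho\ge R^{1/M}$, we have $L^2=o(\rho)$. Consider the continuous function

$$\Phi(\theta)=\frac{h\,|J(R\theta)|}{2(\rho+|t(\rho\theta)|)}$$

on the unit sphere. It vanishes where $p(R\theta)$ is maximal. Its denominator is at most $CR^{\lambda-\delta}$, so by (A2) its maximum is at least $R^{\delta/2}>2L^2$. The sphere is connected, and hence $\Phi(\theta_0)=2L^2$ for some $\theta_0$.

By (A1), $J(R\theta)$ and $s(R\theta)$ have Lipschitz constants $O(R^2)$ in $\theta$. Also $b(\rho)\le R$. On the cap of radius $R^{-4}$ about $\theta_0$, the numerator and denominator of $\Phi$ therefore change by $O(1/R)$. Both are at least $1$ at $\theta_0$, so $\Phi=(2+o(1))L^2$ uniformly on the cap.

Suppose that $x$ lies in this cap and that $(x,y)$ is $L$-admissible. Write $t=t(x)$. The distance from $T(x)$ to the line $\mathbf Rx$ is

$$\omega=\frac{h|J(z)|}{2\rho}=(2+o(1))L^2\Big(1+\frac{|t|}\rho\Big).$$

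Thus $|y|\ge\omega-L\ge1$, $|y|\sin\alpha=\omega+O(L)$, and $|y|=|t|+O(\omega)$. Because $L^2=o(\rho)$, the last relation gives $1+|y|/\rho=(1+o(1))(1+|t|/\rho)$. Hence

$$\sin\alpha=(2+o(1))L^2\Big(\frac1{|x|}+\frac1{|y|}\Big).$$

For large $R$, this excludes the first alternative of Lemma 3. So $\sin\alpha\ge c_0$, and since $L^2/|x|\to0$, we must have $|y|\le CL^2$. Now apply (7) and (8) at $y$:

$$c_0\rho\le\operatorname{dist}(x,\mathbf Ry)\le L+\frac{h|J(F(y))|}{2|y|}\le L+Cf(CL^2)\le CR^{2M\epsilon}.$$

This contradicts $\rho\ge R^{1/M}$. □

**Proposition 1** *Assume (A1) and (A2), and let $0<\delta<\lambda$. Suppose that*

*(i) $f^{-1}(R)\le R^{\lambda-\delta}$ for all large $R$;*

*(ii) for arbitrarily large $S$, the $\delta$-compressed radii in $[S,2S]$ have Lebesgue measure at least $S/2$.*

*Then $\kappa(P)=0$.*

*Proof* Suppose $\kappa(P)>0$. Call a measurable subset $A$ of the shell $\{S\le|F(x)|\le2S\}$ *thick* if it contains a cap of angular radius $(2S)^{-4}$ on the sphere $\{|F(x)|=R\}$, for a set of $R$ of measure at least $S/2$. By (7), thick sets satisfy $\Pi(A)\ge S^{-M_1}$ for large $S$, with a constant $M_1$. Lemma 1 and (4) then give a constant $M_2$ such that, for all large $S$ and all thick $A$,

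$$\Gamma\{(x,y):x\in A,\ (x,y)\text{ is }(\log S)\text{-admissible}\}\ge S^{-M_2}. \tag{10}$$

We first show that $f$ has polynomial growth. Let $A$ be the part of the shell where $|J(F(x))|\ge S^{\lambda-\delta/4}$. It is thick for all large $S$, by (A2) and the Lipschitz bound on $J$. By (i) and (8), $|T(x)|\ge cS^{3\delta/4}$ on $A$. So all pairs in (10) have $|y|>S^{\delta/2}$, and

$$S^{-M_2}\le\Pi(|y|>S^{\delta/2})=f(S^{\delta/2})^{-\nu+o(1)}.$$

Thus $f(u)\le u^M$ for some $M\ge1$ and all large $u$.

Now take a large $S$ as in (ii). Let $A$ consist of the points of the shell that belong to no $(\log S)$-admissible pair. This is a Borel set, because the admissible pairs form a closed set. It is thick by Lemma 4, while the left side of (10) is zero. This is a contradiction. □

We can now prove the main theorem.

**Theorem 2** *Assume (A1) and (A2). Let $F$ be a radial transformation, and let $h>0$.*

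*(a) Suppose that $f$ is eventually convex, and that $f(\rho)\ge\rho^k$ for some $k>1/\lambda$ and all large $\rho$. Then $\kappa(P)=0$.*

*(b) Suppose that $f$ is eventually convex, or that $p$ satisfies (A3). Then*

$$\kappa(P)\le\frac\nu{2\lambda}.$$

*Proof* (a) Take $0<\delta<\lambda-1/k$, so that (i) holds. Let $\rho_j=f^{-1}(2^j)$. Since $\rho_j\to\infty$, we have $\rho_{j+2}-\rho_{j+1}\ge j^{-2}$ for infinitely many $j$. Take such a large $j$, and put $S=2^j$.

By convexity, $f'\le2Sj^2$ on $[\rho_j,\rho_{j+1}]$, and so $f'/f\le2j^2$ there. Moreover,

$$\int_S^{2S}\frac{f''}{f'}(f^{-1}(R))\,dR=\int_{\rho_j}^{\rho_{j+1}}f''(\rho)\,d\rho\le2Sj^2.$$

The integrand on the left is nonnegative, so it is at most $4j^2$ on at least half of $[S,2S]$. At those radii,

$$\rho+|a|+b\le2R^{1/k}+Cj^2\le R^{\lambda-\delta}.$$

Hence (ii) holds, and Proposition 1 applies.

(b) Suppose that $\kappa(P)>\kappa>\nu/(2\lambda)$. Choose $\delta>0$ with $2\kappa(\lambda-3\delta)>\nu+\delta$. By Theorem 1, $G(u)\le u^{-2\kappa}$ for large $u$. Therefore

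$$R^{-\nu+o(1)}=\Pi(|x|>f^{-1}(R))\le f^{-1}(R)^{-2\kappa},$$

and $f^{-1}(R)\le R^{\lambda-3\delta}$ for all large $R$. If $f$ is eventually convex, this contradicts (a).

Assume instead (A3). We have (i), and it remains to prove (ii). Let $S$ be large, and let $R\in[S,2S]$ be a radius that is not $\delta$-compressed. Then $|a|+b\ge R^{\lambda-\delta}/2$. Put $\bar s=1+\sup|s|$. If $|a|\ge2\bar sb$, then $|t|\ge|a|/2\ge cR^{\lambda-\delta}$ on the whole sphere. Otherwise $b\ge cR^{\lambda-\delta}$, and $|t|=b\,|s+a/b|$. In both cases,

$$g(x)\ge|t(x)|\ge cR^{\lambda-2\delta}>S^{\lambda-3\delta}\qquad\text{whenever }|s(z)+a/b|\ge R^{-\delta}.$$

Let $\ell_S$ be the measure of the set of such $R$. Integrating (A3) over this set, with $\epsilon=\delta$, gives

$$\ell_S\,(2S)^{-\nu-1-\delta}\le G(S^{\lambda-3\delta})\le S^{-2\kappa(\lambda-3\delta)}.$$

So $\ell_S=o(S)$, and (ii) holds. Proposition 1 gives $\kappa(P)=0$, a contradiction. □

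Part (a) covers the exponential-type maps of Johnson and Geyer (2012) when they are combined with the Langevin proposal.

*Remark 1* Assume (A1) and (A2), and let $f(\rho)=\rho^k$ for large $\rho$, with $k>1/\lambda$. Then convergence is at best logarithmic, in the following sense. For small $\delta$, all large radii are $\delta$-compressed. By Lemma 4, the set $A_S$ of points of the shell that belong to no $S^\epsilon$-admissible pair has mass at least $S^{-M_1}$. For a bounded set $B$ of positive measure and large $S$,

$$\int_BP^n(x,A_S)\,\Pi(dx)\le n\,\Gamma(A_S\times\mathbf R^d)\le Cne^{-S^{2\epsilon}/(4h)}.$$

Taking $S^{2\epsilon}=8h\log n$, we obtain, for all large $n$,

$$\int_B\|P^n(x,\cdot)-\Pi\|\,\Pi(dx)\ge c(\log n)^{-M_1/(2\epsilon)}.$$

### 3.2 Power transformations

To reach the bound of Theorem 2, we exclude bottlenecks in $p$ by a weighted Poincaré inequality of the kind studied by Bobkov and Ledoux (2009).

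**(A4)** For all compactly supported $C^1$ functions $\phi$,

$$\operatorname{Var}_p(\phi)\le C\int\langle z\rangle^2|\nabla\phi(z)|^2p(z)\,dz.$$

The next theorem is proved without Theorems 5 and 6 of Kamatani (2009). It is stated in terms of the true tail index, and it does not require (2).

**Theorem 3** *Assume (A1), (A2) and (A4). Let $k>0$ satisfy $|J(z)|=O(|z|^{1/k})$ as $|z|\to\infty$, as every $k<1/\lambda$ does. Let $f(\rho)=\rho^k$ for large $\rho$. Then $\kappa(P)=k\nu/2$ for every $h>0$, and every smaller order holds from every starting point.*

*Proof* We have $\Pi(|x|>u)=u^{-k\nu+o(1)}$, so Theorem 1 gives $\kappa(P)\le k\nu/2$. We prove (6) for each $0<\kappa<k\nu/2$.

By (8), $T(x)-x=\frac h2\nabla\log p^*(x)$ is bounded. Hence $P(x,dy)\ge c1_{\{|y-x|\le1\}}dy$. The same bound, with another $c$, follows for $P^2$. Thus

$$\mathcal D(\phi):=\Pi(\phi^2)-\Pi((P\phi)^2)\ge c\iint_{|y-x|\le1}(\phi(y)-\phi(x))^2\,dy\,\Pi(dx).$$

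Let $|\phi|\le1$, and let $\tilde\phi$ be its convolution with a smooth probability density supported in the unit ball. By the Cauchy–Schwarz inequality,

$$\Pi((\phi-\tilde\phi)^2)+\Pi(|\nabla\tilde\phi|^2)\le C\mathcal D(\phi).$$

Since $\langle F(x)\rangle\|DF(x)^{-1}\|\le C\langle x\rangle$, the density $p^*$ also satisfies (A4). Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $\{|x|\le u\}$ and to $0$ on $\{|x|\ge2u\}$, with $|\nabla\chi|\le C/u$. Then

$$\operatorname{Var}_\Pi(\chi\tilde\phi)\le Cu^2\,\Pi(|\nabla\tilde\phi|^2)+C\,\Pi(|x|>u).$$

Writing $\phi=(\phi-\tilde\phi)+(1-\chi)\tilde\phi+\chi\tilde\phi$, we obtain

$$\operatorname{Var}_\Pi(\phi)\le Cu^2\mathcal D(\phi)+C\,\Pi(|x|>u).$$

This gives (6), and Lemma 2 applies. □

**Corollary 1** *Under (A1)–(A4), the supremum of the order of the transformed Langevin algorithm, over all radial transformations and step sizes, is $\nu/(2\lambda)$.*

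### 3.3 Other proposal means

The frozen sets above are caused by the Langevin drift, so one may try to truncate, remove or redesign it. We now allow any measurable $T$ in (1). This includes the random-walk algorithm, truncated Langevin algorithms and independence samplers. For product targets of sufficiently high dimension, the order still cannot be improved.

**Theorem 4** *Let $p(z)\propto\prod_{i=1}^d\langle z_i\rangle^{-m-1}$ with $m>0$. Let $\kappa^*$ be the supremum of $\kappa(P)$ over all radial transformations $F$, all measurable $T$ and all $h>0$. With the convention $m/0=\infty$,*

$$\frac m{\min\{2,\,(d-1-m)_+\}}\le\kappa^*\le\frac m{\min\{2,\,(d-1-m)_+,\,(d-1)m/(m+1)\}}.$$

*The two sides agree in every dimension if $m\ge\sqrt2$. For every $m>0$, we have $\kappa^*=m/2$ when $d\ge3+\max\{m,2/m\}$, and this is the order of the untransformed Langevin algorithm.*

*Proof* Let $\sigma$ be the denominator on the right. For the upper bound we may assume $\sigma>0$. Suppose that $\kappa(P)>\kappa>m/\sigma$. Theorem 1 gives $\gamma\ge2\kappa>m$.

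First we show that $\gamma=\infty$. Suppose not. Since $cf(\rho)^{-m}\le\Pi(|x|>\rho)\le G(\rho)$ for large $\rho$, we have $f(\rho)\ge\rho^{\gamma/m-o(1)}$. Put

$$W=\inf_{\rho\ge u/3}\frac{f(\rho)}\rho,\qquad K=u^{(\gamma/m-1)(d-1)/(m+1)},$$

so that $W^{d-1}\ge K^{m+1}u^{-o(1)}$. We improve the bound on $\Gamma(D_u)$ in (5), where $L=\log u$. Each pair in $D_u$ has $|x|+|y|\ge g(x)-L\ge2u/3$. By symmetry, it suffices to consider pairs with $|x|\ge u/3$.

Let $H(z)=\prod_i\langle z_i\rangle/\max_i\langle z_i\rangle$. Under $p$ the coordinates are independent and have all moments of order below $m$. Summing over the index of the largest coordinate and using Markov's inequality, we get

$$\Pi\big(|x|\ge u/3,\ H(F(x))>K\big)\le Cf(u/3)^{-m}K^{-m+o(1)}\le u^{-\gamma+o(1)}K^{-m}. \tag{11}$$

Next let $A=\{|x|\ge u/3,\ H(F(x))\le K\}$. If $x\in A$ and $|x_i|$ is maximal, then $\prod_{j\ne i}\langle Wx_j\rangle\le K$. For each $\epsilon>0$, this confines $(x_j)_{j\ne i}$ to a set of volume at most

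$$K^{1+\epsilon}\int_{\mathbf R^{d-1}}\prod_j\langle Ww_j\rangle^{-1-\epsilon}dw=C_\epsilon K^{1+\epsilon}W^{-(d-1)}.$$

Hence $A$ meets every ball of radius $L$ in a set of volume at most $K^{-m}u^{o(1)}$. For $(x,y)\in D_u$, the point $x$ lies in such a ball about $T(y)$, and $g(y)>u$. So (3) gives

$$\Gamma(D_u\cap\{x\in A\})\le G(u)K^{-m}u^{o(1)}. \tag{12}$$

By (11), (12) and the definition of $\sigma$, we have $\Gamma(D_u)\le u^{-\gamma-\sigma(\gamma/m-1)+o(1)}$. Then (5) and $\sigma\le2$ imply

$$\gamma(1+1/\kappa)\ge2+\gamma+\sigma(\gamma/m-1)\ge\gamma(1+\sigma/m).$$

This contradicts $\kappa>m/\sigma$.

Thus $\gamma=\infty$, and consequently $f^{-1}(R)=R^{o(1)}$. The set $A_R=F^{-1}([R,2R]\times[-1,1]^{d-1})$ has mass at least $cR^{-m}$. On it, $|x_1|\le R^{o(1)}$ and $|x_j|\le R^{-1+o(1)}$ for $j\ge2$. Lemma 1 and (3) give

$$R^{-m(1+1/\kappa)}\le C\,\Gamma(A_R\times\mathbf R^d)\le R^{-(d-1)+o(1)}.$$

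This step is an integrated form of the rejection bound of Brown and Jones (2022). It yields $m/\kappa\ge d-1-m\ge\sigma$, again a contradiction. The upper bound follows.

For the lower bound, the untransformed Langevin algorithm has order $m/2$, by Theorem 3 and Example 3 below. The other value comes from an independence sampler (cf. Jarner and Roberts 2002). Take $T=0$, and let $F$ map $\mathrm N(0,hI)$ to the density proportional to $\langle z\rangle^{-d-\epsilon}$. Both radial distribution functions have the form $(\rho\Psi(\rho^2))^d$ with $\Psi$ smooth and positive, so $f$ has the required regularity.

Put $\beta=(d-1-m)_++\epsilon$. Since $p(z)\le C\langle z\rangle^{-m-1}$, the weight $w(x)=p^*(x)/q(0,x)$ is at most $C\langle F(x)\rangle^\beta$. Also

$$\Gamma(dx,dy)=\min\{1/w(x),1/w(y)\}\,\Pi(dx)\Pi(dy).$$

Hence, for $|\phi|\le1$ and $u\ge1$,

$$\operatorname{Var}_\Pi(\phi)\le u^2\mathcal E(\phi)+4\Pi(w>u^2)\le u^2\mathcal E(\phi)+Cu^{-2m/\beta}.$$

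The minimum is a positive semidefinite kernel on $(0,\infty)$, so $P$ is a positive semidefinite operator. Thus $\mathcal E(\phi)\le\Pi(\phi^2)-\Pi((P\phi)^2)$, and Lemma 2 gives $\kappa(P)\ge m/\beta$. Let $\epsilon\to0$.

Finally, $(d-1)m/(m+1)$ is at least $2$ when $d\ge3+2/m$, and at least $d-1-m$ when $d-1\le m(m+1)$. If $m\ge\sqrt2$, then $2+2/m\le m(m+1)$, so one of these cases always occurs. The last two assertions follow. □

## 4 Calculation

We calculate the best order for three families of targets. The following lemma verifies (A4) for all of them.

**Lemma 5** *Suppose that $p\asymp\sum_ip_i$, a finite sum. Suppose that, after an invertible linear change of variables followed by $z_j=\sinh u_j$, each measure $p_i(z)dz$ is comparable to $e^{-U_i(u)}du$. Here $U_i$ is Lipschitz, positively homogeneous of degree one, and positive away from $0$. Then (A4) holds.*

*Proof* The map $u\mapsto U_i(u)u/|u|_1$ is bi-Lipschitz. It sends $e^{-U_i(u)}du$ to a measure comparable to $e^{-|w|_1}dw$, and this product of two-sided exponential measures satisfies a Poincaré inequality. Such inequalities are stable under bi-Lipschitz maps and under replacing the density by a comparable one. Since $\partial/\partial u_j=\langle z_j\rangle\,\partial/\partial z_j$, each normalized $p_i$ satisfies (A4).

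Let $\bar\phi$ be the Lebesgue mean of $\phi$ on the unit ball. Each $p_i$ is bounded below on that ball, so $\int(\phi-\bar\phi)^2p_i\le C\operatorname{Var}_{p_i}(\phi)$. Sum over $i$. □

*Example 1 (Sharpness of the order $(\eta-d)/(2-r)$)* Let $\eta>d$ and $0\le r<2$. Define

$$p(z)\propto\langle z\rangle^{-\eta}\exp\Big(\frac{\tanh w}{\log(2+|z|^2)}\Big),\qquad w=\frac{z_1}{\langle z\rangle^{r/2}}. \tag{13}$$

This smooth density is asymptotic to a constant multiple of a spherical Student density. We have

$$\nabla w=\langle z\rangle^{-r/2}e_1-\frac r2\frac{wz}{\langle z\rangle^2},\qquad\|\nabla^2w\|\le C\langle z\rangle^{-1-r/2}.$$

Therefore

$$\nabla\log p(z)=\frac{\langle z\rangle^{-r/2}\operatorname{sech}^2w}{\log(2+|z|^2)}\,e_1+O(\langle z\rangle^{-1}), \tag{14}$$

and $\|\nabla^2\log p(z)\|=O(R^{-r}/\log R)$ as $R=|z|\to\infty$. Since $(1+|w|)\operatorname{sech}^2w$ is bounded, (A1) holds with the coordinate vectors. Also $s(z)=-\eta+O(1/\log R)$. Thus all three conditions of (2) hold.

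By (14), $\max_{|z|=R}|J|\asymp R^{1-r/2}/\log R$, where the lower bound is taken at $z_1=0$. So (A2) holds with $\nu=\eta-d$ and $\lambda=1-r/2$.

On the two caps $\{|z|=R,\ \pm z_1\ge R/2\}$ we have $|w|\ge cR^{1-r/2}$. Uniformly on these caps,

$$s(z)=-\frac{\eta R^2}{1+R^2}\mp\frac{1+o(1)}{2(\log R)^2}.$$

Every $s_0$ is therefore at distance at least $c(\log R)^{-2}$ from all values of $s$ on one of the caps. Each cap has $\int p\,d\mathcal H\asymp R^{-\nu-1}$, which proves (A3). Lemma 5 with $U(u)=\eta|u|_\infty-|u|_1$ gives (A4). Theorems 2 and 3 now yield the following.

**Corollary 2** *For every $d\ge2$, $\eta>d$ and $0\le r<2$, the density (13) satisfies (2), and every radially transformed Langevin algorithm for it has order at most $(\eta-d)/(2-r)$. The power $2/(2-r)$ attains this order, and every larger power has order zero.*

*Example 2 (A curved ridge)* Example 4 of Kamatani (2009) is

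$$p(z)\propto D^{-3},\qquad D=1+z_1^4+z_2^2.$$

Here $\nabla\log p=-(12z_1^3,\,6z_2)/D$, and (A1) holds with the coordinate vectors. Moreover, $|\nabla\log p|\le CD^{-1/4}\le C|z|^{-1/2}$. The marginals are proportional to $(1+z_1^4)^{-5/2}$ and $(1+z_2^2)^{-11/4}$, so $\nu=9/2$.

On the circle $|z|=R$, put $z_1=w\sqrt R$ with $z_2>0$. Locally uniformly in $w$,

$$\frac{|J(z)|}{\sqrt R}\to\frac{12|w|^3}{1+w^4},\qquad s(z)\to-\frac{6+12w^4}{1+w^4}.$$

Hence $\lambda=1/2$ and $|J(z)|=O(|z|^{1/2})$. Each fixed interval of $w$ has $\int p\,d\mathcal H\asymp R^{-11/2}$, and the limit of $s$ is not constant. This proves (A3). Lemma 5 applies with $U(u)=\max\{12|u_1|,6|u_2|\}-|u|_1$.

The map $f(\rho)=\rho^{2/(2-r)}$ therefore has order

$$\kappa(P)=\begin{cases}\dfrac9{2(2-r)}&\text{if }0\le r\le1,\\[2mm]0&\text{if }1<r<2,\end{cases}$$

and no radial transformation exceeds $9/2$. The value $r=1$, used in Kamatani's simulation of this target, is optimal. It is also the largest value with a polynomial rate.

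*Example 3 (Student regression)* Let $m>0$, $N\ge d$ and $y_1,\dots,y_N\in\mathbf R$. Suppose that any $d$ of the vectors $v_1,\dots,v_N$ are linearly independent. Consider

$$p(z)\propto\prod_{i=1}^N\langle v_i\cdot z-y_i\rangle^{-m-1},\qquad\nu=(N-d+1)(m+1)-1.$$

This is the posterior in linear regression with a flat prior and Student errors of known scale. The case $N=d$ includes the target of Theorem 4, and with $m=1$ it includes Example 2 of Kamatani (2009). Condition (A1) follows by differentiation.

For a small $c$, at most $d-1$ of the numbers $|v_i\cdot z|$ are below $c|z|$. Hence

$$p(z)\asymp\sum_{|I|=d-1}\langle z\rangle^{-\nu-1}\prod_{i\in I}\langle v_i\cdot z\rangle^{-m-1}.$$

For each term, take $v_i\cdot z$, $i\in I$, as the first $d-1$ coordinates. Lemma 5 then applies with

$$U(u)=m\sum_{j<d}|u_j|+(\nu+1)|u|_\infty-|u_d|\ge\nu|u|_\infty.$$

This proves (A4). It also shows that $\int_{|z|>R}p\le R^{-\nu+o(1)}$.

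Let $e$ be a unit vector orthogonal to $v_1,\dots,v_{d-1}$. Put $z=(R^2-|w|^2)^{1/2}e+w$ with $w\in e^\perp$, and let $p_0(w)=\prod_{i<d}\langle v_i\cdot w-y_i\rangle^{-m-1}$. Locally uniformly in $w$, as $R\to\infty$,

$$p(z)\asymp R^{-\nu-1},\qquad\nabla\log p(z)\to\nabla\log p_0(w),\qquad s(z)\to-\nu-1+w\cdot\nabla\log p_0(w).$$

The first two relations, together with (7), give (A2) with $\lambda=1$. The function $w\cdot\nabla\log p_0(w)$ vanishes at $0$ but not identically, so (A3) holds.

The untransformed Langevin algorithm thus has order $\nu/2$, and no radial transformation does better. Every power $\rho^k$ with $k>1$ has order zero. This family of targets is invariant under invertible affine maps, so the same conclusions hold for the transformations $x\mapsto\mu+BF(x)$, for any centre $\mu$ and invertible matrix $B$.

## 5 Conclusion

For targets satisfying (A1)–(A4), a radial transformation can multiply the order of the Langevin algorithm by at most $1/\lambda$, and power maps approach this factor. The limit is set by the variation of $\log p$ along spheres, which radial maps leave unchanged. In particular, the order in Theorem 6 of Kamatani (2009) cannot be raised under its hypotheses by any other choice of $f$.

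The results concern asymptotic orders and Gaussian proposals with constant covariance. They do not apply to coordinatewise transformations or to position-dependent covariances. We do not know whether (A3) can be removed from Theorem 2(b) for non-convex $f$. When $m<\sqrt2$, Theorem 4 also leaves a gap in the dimensions $m^2+m+1<d<3+2/m$.
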